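\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{maintheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathtt{H}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\scal}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\pw}[2]{\lceil #1\rfloor^{#2}}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\re}{Re}

\title{On the Exact Disturbance Margin of Fixed-Time Sign Feedback\\
for Linear Plants in Complex Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
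The feedback $-kX/\norm{X}-k_2\norm{X}^{\alpha-1}X$, with $k,k_2>0$ and
$\alpha>1$, is known to stabilize maximal monotone plants in fixed time when
the disturbance bound is smaller than $k$. This paper determines which
disturbances it rejects when the plant is linear but not monotone. For every
$C_0$-semigroup on a complex Hilbert space, we give the exact disturbance
margin in terms of the resolvent of the generator. Below the margin, the closed
loop is well-posed and fixed-time stable. Above it, a harmonic disturbance
sustains a solution of constant nonzero norm. For $k_2=0$, the margin for
global finite-time stability is $k$ divided by the Kreiss constant, and below
it the settling time grows at most quadratically with the initial state. The
exponent two is optimal. In real spaces the conditions remain sufficient, and
they are sharp for positive semigroups on $L^2$. The margin is computed in
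closed form for a cross-diffusion system and, when $k_2=0$, for a transport
equation.
\end{abstract}

\noindent\textbf{Keywords:} Finite-/Fixed-Time Stability, Sliding-Mode Control,
Kreiss Constant, Pseudospectra, Robust Stabilization.

\section{Introduction}

The robustness of a sliding-mode controller can be measured by one number, its
\emph{disturbance margin}. This is the supremum of the bounds $\bar d$ such
that no disturbance of norm at most $\bar d$ prevents a trajectory from
reaching the origin in finite time. We study it for the Cauchy problem
\begin{equation}\label{sys}
\frac{d}{dt}X(t)+AX(t)+k\pw{X(t)}{0}+k_2\pw{X(t)}{\alpha}\ni d(t),
\qquad X(0)=X_0,
\end{equation}
in a Hilbert space, where $\pw{x}{\alpha}=\norm{x}^{\alpha-1}x$ for $x\neq0$.

Three lines of work bear on the question. The first is the theory of maximal
monotone operators, in which a sign term is a classical cause of finite-time
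extinction \cite{Brezis,Barbu}. Labbadi, Roman and Chitour \cite{LRC} combined
it with the superlinear term of fixed-time control \cite{Polyakov}. They proved
that, if $A$ is maximal monotone with $0\in A0$ and if $k>\bar d$, then
\eqref{sys} is well-posed and its settling time is bounded independently of
$X_0$. The second is the Lyapunov design of unit-vector, homogeneous and
bilinear controllers \cite{Gutman,Orlov,PO,FLO}, which provides sufficient
conditions on the gains; see \cite{Ouzahra} for a recent account of the
bilinear case. The third is the resolvent analysis of non-normal operators
\cite{Kreiss,TE}. Its central quantity is the Kreiss constant
\[
K=\sup_{\re z>0}\ \re z\,\norm{(z+A)^{-1}},
\]
which equals $1$ exactly when the linear operator $A$ is maximal monotone.

The feedback in \eqref{sys} uses no information about $A$. Its analysis in
\cite{LRC}, however, uses monotonicity twice: to construct solutions, and to
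make the norm a Lyapunov function. Monotonicity depends on the norm in which
the controller measures the state, and even an exponentially stable parabolic
system may lack it. It is therefore natural to ask what replaces the rule
$k>\bar d$ when $-A$ generates an arbitrary $C_0$-semigroup $S(t)$.

A first attempt is to change the Lyapunov function. If
$M_\infty=\sup_t\norm{S(t)}$ is finite, the equivalent norm
$\sup_t\norm{S(t)x}$ leads to the sufficient condition $k>M_\infty\bar d$.
This is not the right threshold. For $n\times n$ matrices, the Kreiss matrix
theorem gives $K\leq M_\infty\leq enK$ \cite{TE}. In infinite dimension $K$ can
be finite while $M_\infty$ is infinite \cite{EZ}, and then no equivalent norm
makes the semigroup contractive. We show that the relevant constant is $K$,
with no loss in any dimension.

Our contributions, for linear plants in a complex Hilbert space, are the
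following. For $k_2=0$, the margin is exactly $k/K$. For $k_2>0$, it is
\begin{equation}\label{margin}
d_*=\inf_{r>0}\ r\,\delta\Big(\frac kr+k_2r^{\alpha-1}\Big),
\qquad\text{where}\quad
\delta(a)=\inf_{\re z\geq a}\norm{(z+A)^{-1}}^{-1},
\end{equation}
and below $d_*$ convergence takes place in fixed time. We also find the margin
for local finite-time stability, and we prove existence and uniqueness of weak
and strong solutions below it. It follows that, among linear plants, the rule
$k>\bar d$ is valid for all gains only if $A$ is maximal monotone. Finally, we
treat partial state stabilization when the uncontrolled subspace is invariant.
To our knowledge, the formulas for the global margins are new even for
matrices. Unlike \cite{LRC}, we do not consider nonlinear $A$. We also leave
aside the case where $\bar d$ equals the margin.

The easy half of these results is that the margin cannot be larger. Along a
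trajectory of constant norm the feedback is a constant linear gain, so a
pseudomode of $A$ produces a periodic solution. This agrees with the
description by Apkarian and Noll \cite{AN} of $K$ as a worst-case $H_\infty$
norm over a constant real parameter. The main point is that no other
disturbance does better, although the effective gain is then unbounded and
varies along the trajectory. The conclusion is similar in spirit to the
validity of the Aizerman conjecture over $\mathbb C$, due to Hinrichsen and
Pritchard \cite{HP}, but the sign map lies in no bounded sector. We turn
resolvent bounds into weighted $L^2$ estimates by Plancherel's theorem, a
classical device \cite{AgN,Pruss,HS}, and we patch these estimates together as
is usual for Carleman inequalities. The ingredients specific to \eqref{sys}
are a weight built from the trajectory and a convexity inequality that removes
the variations of the gain.

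Section~\ref{sec:prelim} fixes the notation. The results are stated in
Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.
Section~\ref{sec:ex} contains two examples, which also show that uniqueness can
fail although $k>\bar d$, and that the exponent in our settling-time bound is
optimal. Section~\ref{sec:concl} lists some remaining questions.

\section{Notations and Preliminaries}\label{sec:prelim}

Unless stated otherwise, $\HH\neq\{0\}$ is a complex Hilbert space and $-A$ is
the generator of a $C_0$-semigroup $S(t)$ of linear operators on $\HH$. We
write $M_h=\sup_{0\leq t\leq h}\norm{S(t)}$ and $M=M_1$. The norm of
$L^2(0,T)$ or $L^2(0,T;\HH)$ is denoted by $\norm{\cdot}_2$. As in \cite{LRC},
$\Sgn(x)=x/\norm{x}$ for $x\neq0$, $\Sgn(0)$ is the closed unit ball, and
$\pw{x}{0}=\Sgn(x)$. The parameters satisfy $k>0$, $k_2\geq0$, $\alpha>1$ and
$\bar d\geq0$. Away from the origin the feedback equals $-g(\norm{x})x$, where
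\[
g(r)=\frac kr+k_2r^{\alpha-1}.
\]

Set $\ell(z)=\norm{(z+A)^{-1}}^{-1}$ if $z+A$ has a bounded inverse defined on
$\HH$, and $\ell(z)=0$ otherwise. Then
\[
\delta(a)=\inf_{\re z\geq a}\ell(z),\qquad
K=\sup_{a>0}\frac a{\delta(a)},\qquad\text{and we put}\quad
K_\infty=\limsup_{a\to\infty}\frac a{\delta(a)} .
\]
The value $K=\infty$ is allowed, in which case $k/K=0$.

\begin{property}\label{prop:delta}
\textup{(a)} The function $\delta$ is nondecreasing and $1$-Lipschitz, and
$\norm{(z+A)x}\geq\delta(a)\norm{x}$ for $x\in\Dom(A)$ and $\re z\geq a$.

\textup{(b)} If $\eta>\delta(a)$, there are $z$ with $\re z\geq a$ and a unit
vector $x\in\Dom(A)$ such that $\norm{(z+A)x}<\eta$.

\textup{(c)} One has $1\leq K_\infty\leq K$ and $K_\infty<\infty$. If $A$ is
bounded, then $K_\infty=1$. Moreover, $K=1$ if and only if $A$ is maximal
monotone.
\end{property}

\begin{proof}
The Neumann series shows that $\ell$ is $1$-Lipschitz, and (a) follows. For
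(b), pick $z$ with $\re z\geq a$ and $\ell(z)<\eta$. Since $\ell$ is continuous
and positive far to the right, we can move $z$ to the right until
$0<\ell(z)<\eta$. For (c), a unit vector $x\in\Dom(A)$ gives
$\delta(a)\leq a+\norm{Ax}$ for $a>0$, and a bound
$\norm{S(t)}\leq Ce^{\lambda t}$ gives $\delta(a)\geq(a-\lambda)/C$. One can
take $C=1$ when $A$ is bounded. The last assertion is the Hille--Yosida theorem
for contraction semigroups.
\end{proof}

Since $g$ is continuous and $rg(r)\to k$ as $r\to0$, we have
\begin{equation}\label{limits}
\liminf_{r\to0}\,r\,\delta(g(r))=\frac k{K_\infty}\leq k,
\qquad\text{while}\qquad
\inf_{r>0}\,r\,\delta(k/r)=\frac kK .
\end{equation}

For $f\in L^1(0,T;\HH)$, a weak solution of $\dot Y+AY=f$ is a function of the
form $Y(t)=S(t)Y(0)+\int_0^tS(t-s)f(s)\,ds$. We use two classical facts.

\begin{theorem}[Ball \cite{Ball}]\label{thm:ball}
A function $Y\in C^0([0,T];\HH)$ is a weak solution of $\dot Y+AY=f$ if and
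only if, for every $y\in\Dom(A^*)$, the function $\scal{Y}{y}$ is absolutely
continuous with derivative $\scal{f}{y}-\scal{Y}{A^*y}$.
\end{theorem}

In particular, if $\psi$ is a scalar Lipschitz function, then $\psi Y$ is a
weak solution with right-hand side $\psi f+\psi'Y$. We refer to this as the
product rule.

\begin{theorem}[{\cite[Section VI.7]{EN}}]\label{thm:classical}
If $Y(0)\in\Dom(A)$ and $f\in W^{1,1}(0,T;\HH)$, the weak solution is of class
$C^1$, takes its values in $\Dom(A)$, satisfies the equation pointwise, and
$\dot Y(t)=S(t)(f(0)-AY(0))+\int_0^tS(t-s)f'(s)\,ds$.
\end{theorem}

\begin{definition}
A disturbance $d$ is \emph{admissible} if it is strongly measurable and
$\norm{d(t)}\leq\bar d$ almost everywhere. A \emph{solution} of \eqref{sys} is
a weak solution of $\dot X+AX=d-k\xi-k_2\pw{X}{\alpha}$, $X(0)=X_0$, where
$\xi$ is strongly measurable and $\xi(t)\in\Sgn(X(t))$ almost everywhere. It is
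\emph{strong} if it is locally Lipschitz, takes its values in $\Dom(A)$, and
satisfies \eqref{sys} almost everywhere.
\end{definition}

\begin{definition}
Problem \eqref{sys} is \emph{well-posed} if, for all $X_0\in\HH$ and all
admissible $d$,
\begin{itemize}
\item there is exactly one solution on $[0,\infty)$;
\item it stays at the origin after the \emph{settling time}
$T_0=\inf\{t\geq0:X(t)=0\}\in[0,\infty]$;
\item it is strong if $X_0\in\Dom(A)$ and
$d\in W^{1,1}_{\rm loc}([0,\infty);\HH)$.
\end{itemize}
A \emph{rotating solution} of amplitude $r>0$ is a strong solution
$X(t)=e^{i\omega t}X_0$, with $\omega\in\R$ and $\norm{X_0}=r$, that
corresponds to an admissible disturbance $d(t)=e^{i\omega t}d_0$.
\end{definition}

\section{Main results}\label{sec:main}

\subsection{Full state fixed time}

\begin{maintheorem}\label{main:fixed}
Let $k,k_2>0$ and $\alpha>1$, and let $d_*=d_*(A)$ be given by \eqref{margin}.
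\begin{itemize}
\item If $\bar d<d_*$, then \eqref{sys} is well-posed, the origin is Lyapunov
stable uniformly in $d$, and there is $T_{\max}<\infty$ such that, for all
$X_0\in\HH$ and all admissible $d$,
\[
X(t)=0,\qquad\forall t\geq T_{\max}.
\]
\item If $\bar d>d_*$, then \eqref{sys} has a rotating solution.
\end{itemize}
\end{maintheorem}

\begin{remark}
The inequality $\bar d\leq d_*$ says that, for every $r>0$, the pseudospectrum
$\{z:\ell(z)<\bar d/r\}$ of $-A$ lies to the left of the line $\re z=g(r)$.
\end{remark}

The next statement describes what the superlinear gain can achieve. For linear
plants, it also gives a converse to \cite[Main Theorem~1]{LRC}.

\begin{corollary}\label{cor}
Fix $k>0$ and $\alpha>1$. The margin $d_*$ is a nondecreasing function of
$k_2$, and
\[
\lim_{k_2\to0}d_*=\frac kK,\qquad
\lim_{k_2\to\infty}d_*=\frac k{K_\infty}>0 .
\]
In particular, $d_*=k$ for all $k_2>0$ if and only if $A$ is maximal monotone.
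\end{corollary}

\subsection{Full state finite time}

\begin{maintheorem}\label{main:kreiss}
Let $k>0$ and $k_2=0$.
\begin{itemize}
\item If $\bar d<k/K$, then \eqref{sys} is well-posed and, for all $X_0\in\HH$
and all admissible $d$,
\begin{equation}\label{quad}
T_0\leq C\max\big(\norm{X_0},\norm{X_0}^2\big),
\end{equation}
where $C$ depends only on $k$, $\bar d$, $K$ and $M$. If in addition
$M_\infty<\infty$, then $T_0\leq C'M_\infty\norm{X_0}$, where $C'$ depends only
on $k$, $\bar d$ and $K$.
\item If $\bar d>k/K$, then \eqref{sys} has a rotating solution.
\end{itemize}
\end{maintheorem}

Near the origin only high gains matter, and $K$ is replaced by $K_\infty$.

\begin{maintheorem}\label{main:local}
Let $k>0$, $k_2\geq0$ and $\alpha>1$.
\begin{itemize}
\item If $\bar d<k/K_\infty$, then \eqref{sys} is well-posed. Moreover, there
are $\varepsilon_0,C>0$ such that, for $\norm{X_0}\leq\varepsilon_0$ and all
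admissible $d$,
\[
T_0\leq C\norm{X_0},\qquad \sup_{t\geq0}\norm{X(t)}\leq C\norm{X_0}.
\]
\item If $\bar d>k/K_\infty$, then \eqref{sys} has rotating solutions of
arbitrarily small amplitude.
\end{itemize}
\end{maintheorem}

\begin{remark}[Real spaces]\label{rem:real}
If $\HH$ is real, define $\ell$ and $\delta$ through its complexification. The
first item of each of the three theorems remains true, because real solutions
solve the complexified problem and the construction of solutions below
preserves real data. The second items remain true, with a \emph{constant}
disturbance and a constant solution, provided that
\begin{equation}\label{real}
\delta(a)=\inf\{\ell(b):b\in\R,\ b\geq a\},\qquad\forall a>0 .
\end{equation}
Indeed, $z$ can then be taken real in Property~\ref{prop:delta}(b). So can $x$,
since a real operator and its complexification have the same norm. Condition
\eqref{real} holds for every positive semigroup on an $L^2$ space. In that case
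the spectral bound $s_0$ of $-A$ belongs to the spectrum if it is finite, and
$\norm{(z+A)^{-1}}\leq\norm{(\re z+A)^{-1}}$ for $\re z>s_0$, cf.\
\cite[Section VI.1]{EN}.
\end{remark}

\subsection{Partial state fixed time}

Let $B\neq0$ be an orthogonal projection with range $\mathcal R(B)$. Following
\cite{LRC}, consider
\begin{equation}\label{sysB}
\frac{d}{dt}X(t)+AX(t)+k\pw{BX(t)}{0}+k_2\pw{BX(t)}{\alpha}\ni Bd(t),
\qquad X(0)=X_0,
\end{equation}
where the sign relation is that of $\mathcal R(B)$. Assume that
\begin{equation}\label{inv}
S(t)\ker B\subset\ker B,\qquad\forall t\geq0 .
\end{equation}
Then $BS(t)=BS(t)B$, so the restrictions of $BS(t)$ to $\mathcal R(B)$ form a
$C_0$-semigroup. We denote its generator by $-A_B$.

\begin{corollary}\label{cor:partial}
Let $k,k_2>0$ and $\alpha>1$, and assume \eqref{inv}. If $\bar d<d_*(A_B)$,
then \eqref{sysB} has a unique weak solution for all $X_0$ and all admissible
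$d$, and $BX$ vanishes after a time independent of $X_0$ and $d$. If
$\bar d>d_*(A_B)$, some admissible $d$ produces a solution for which
$\norm{BX(t)}$ is a positive constant.
\end{corollary}

\begin{remark}
The coupling condition of \cite[Main Theorem~3]{LRC} reads
$\re\scal{Ax}{Bx}\geq-\omega_1\norm{Bx}-\omega_2\norm{Bx}^{\alpha+1}$ on
$\Dom(A)$. For linear $A$, rescaling $x$ gives
$\re\scal{Ax}{Bx}\geq-c_r\norm{Bx}^2$ with
$c_r=\omega_1/r+\omega_2r^{\alpha-1}$, for every $r>0$. Hence
$\norm{BS(t)x}\leq e^{c_rt}\norm{Bx}$. This implies \eqref{inv}, and also
$d_*(A_B)\geq k-\omega_1$ when $k_2\geq\omega_2$. The range
$\bar d<k-\omega_1$ of that theorem is thus contained in the range of
Corollary~\ref{cor:partial}.
\end{remark}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Technical results}

The first lemma gives all the negative statements.

\begin{lemma}\label{lem:rot}
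If $r\,\delta(g(r))<\bar d$ for some $r>0$, then \eqref{sys} has a rotating
solution of amplitude at most $r$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rot}]
By Property~\ref{prop:delta}(b), there are $z=b+i\omega$ with $b\geq g(r)$ and
a unit vector $x\in\Dom(A)$ such that $\norm{(z+A)x}<\bar d/r$. Since $g$ tends
to infinity at $0$, there is $r'\in(0,r]$ with $g(r')=b$. Then
$X(t)=r'e^{i\omega t}x$ solves \eqref{sys} with
$d(t)=r'e^{i\omega t}(z+A)x$, which is admissible.
\end{proof}

The second lemma is a linear estimate for a prescribed gain that blows up at
time $T$.

\begin{lemma}\label{lem:carleman}
Let $T>0$, $N\geq1$ and $a(t)=N/(T-t)$. Let $Y$ be a weak solution on $[0,T]$
of
\[
\dot Y+AY=f-aY,\qquad Y(0)=0,
\]
where $f$ and $aY$ belong to $L^2(0,T;\HH)$. Then
\[
\norm{\delta(a)Y}_2\leq\norm{f}_2+\frac6{\sqrt N}\norm{aY}_2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:carleman}]
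We begin with a constant gain $b\in\R$. Let $W$ be a weak solution of
$\dot W+AW=F-bW$ with $F\in L^2(0,T;\HH)$ and $W(0)=W(T)=0$. Extend $W$ and $F$
by zero and take Fourier transforms in Theorem~\ref{thm:ball}. This gives
\[
\scal{\widehat W(\omega)}{A^*y}
=\scal{\widehat F(\omega)-(b+i\omega)\widehat W(\omega)}{y},
\qquad\forall y\in\Dom(A^*).
\]
Since $A^{**}=A$, we obtain $\widehat W(\omega)\in\Dom(A)$ and
$(b+i\omega+A)\widehat W(\omega)=\widehat F(\omega)$. By
Property~\ref{prop:delta}(a) and Plancherel's theorem,
\begin{equation}\label{planch}
\delta(b)\norm{W}_2\leq\norm{F}_2 .
\end{equation}

We now localize to intervals on which $a$ is almost constant. Put
$\varepsilon=N^{-1/2}\leq1$. Let
$\chi(\sigma)=\sqrt{2/\varepsilon}\,\sin(\pi\sigma/\varepsilon)$ on
$[0,\varepsilon]$ and $\chi=0$ elsewhere, so that $\int\chi^2=1$ and
$\int\chi'^2=\pi^2/\varepsilon^2$. For $\tau\in\R$, the function
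$\chi_\tau(t)=\chi(\tau-\log a(t))$ is Lipschitz and vanishes near $T$. Where
it is not zero,
\[
0\leq e^\tau-a(t)\leq(e^\varepsilon-1)a(t)\leq2\varepsilon a(t),
\qquad\text{and so}\quad\delta(a(t))\leq\delta(e^\tau).
\]
Apply \eqref{planch} to $W=\chi_\tau Y$ with $b=e^\tau$. By the product rule,
\[
\norm{\delta(a)\chi_\tau Y}_2\leq\norm{\chi_\tau f}_2
+2\varepsilon\norm{\chi_\tau aY}_2+\norm{\chi_\tau'Y}_2 .
\]
Because $(\log a)'=a/N$, we have $\int\chi_\tau(t)^2d\tau=1$ and
$\int\chi_\tau'(t)^2d\tau=\pi^2a(t)^2/(\varepsilon N)^2$. Take the $L^2$ norm
in $\tau$ and use the Minkowski inequality and Tonelli's theorem. We find
\[
\norm{\delta(a)Y}_2\leq\norm{f}_2
+\Big(2\varepsilon+\frac\pi{\varepsilon N}\Big)\norm{aY}_2,
\]
and the last coefficient equals $(2+\pi)/\sqrt N\leq6/\sqrt N$.
\end{proof}

We turn to the nonlinear problem. As long as a solution $X$ has not vanished,
set
\[
G(t)=\int_0^tg(\norm{X(s)})\,ds .
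\]
The function $G$ is increasing and of class $C^1$. By the product rule,
\begin{equation}\label{gauge}
e^GX\ \text{ is a weak solution of }\ \dot Y+AY=e^Gd .
\end{equation}
For admissible $d$ and $0\leq s\leq t$, this yields
\begin{equation}\label{apriori}
\norm{X(t)}\leq M_{t-s}\Big(e^{G(s)-G(t)}\norm{X(s)}+\bar d\,(t-s)\Big).
\end{equation}

Let $r_*=\big(k/((\alpha-1)k_2)\big)^{1/\alpha}$, with $r_*=\infty$ if $k_2=0$,
and put
\[
\nu(r)=-rg'(r)=\frac kr\Big(1-\Big(\frac r{r_*}\Big)^\alpha\Big),
\qquad\beta=\frac\alpha{\alpha-1}.
\]
Thus $g$ decreases on $(0,r_*)$, and it attains its minimum at $r_*$ if
$k_2>0$. Let $0<\rho\leq\rho_1<r_*$ and $\kappa=1-(\rho_1/r_*)^\alpha$. Since
$(\alpha-1)k_2\rho^\alpha\leq k$, we have
\begin{equation}\label{gbounds}
k\leq\rho g(\rho)\leq\beta k,\qquad
\rho\nu(\rho)\geq\kappa k,\qquad
\rho^2|\nu'(\rho)|=k+(\alpha-1)^2k_2\rho^\alpha\leq\alpha k .
\end{equation}
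The function $\sigma\mapsto g(e^\sigma)$ is convex, and
$\log y\leq(y^2-1)/2$ for $y>0$. Therefore, for \emph{every} $r>0$,
\begin{equation}\label{tangent}
g(r)-g(\rho)\geq-\nu(\rho)\log\frac r\rho
\geq\frac{\nu(\rho)}2\Big(1-\frac{r^2}{\rho^2}\Big).
\end{equation}

The next proposition is the core of the proof. It says that a solution can
survive until time $T$ only if its initial state is large.

\begin{proposition}\label{key}
Let $D>\bar d$, $0<\rho_1<r_*$, $a_1=g(\rho_1)$ and $a_0\in[a_1/2,a_1]$. Assume
that
\begin{equation}\label{hyp}
\rho_1\delta(a_0)\geq D
\qquad\text{and}\qquad
\rho\,\delta(g(\rho))\geq D,\quad\forall\rho\in(0,\rho_1].
\end{equation}
Put $\Delta=D-\bar d$ and $\kappa=1-(\rho_1/r_*)^\alpha$, and let
\[
N\geq N_0:=\frac\alpha{\kappa^3}\Big(\frac{24\beta k}\Delta\Big)^2,
\qquad T=\frac N{a_0}.
\]
Let $X$ be a solution of \eqref{sys}, with admissible $d$, that does not vanish
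on $[0,T]$. Then the function $\phi(t)=e^{G(t)}(1-t/T)^N$ satisfies, for every
$h\in(0,1/a_0]$,
\begin{equation}\label{key1}
\norm{\phi}_2\leq\frac{6M_h\norm{X_0}}{\Delta\sqrt h}.
\end{equation}
In particular,
\begin{equation}\label{key2}
\sqrt{\frac h{a_0}}<\frac{11M_h\norm{X_0}}\Delta .
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{key}]
By \eqref{limits} and \eqref{hyp}, $\Delta\leq D\leq k$. The choice of $N_0$
then gives $N\geq2$ and
\begin{equation}\label{Nlarge}
\frac{6\beta k}{\sqrt N}\leq\frac\Delta4,\qquad
\theta:=\frac{\alpha\beta^2}{\kappa^3N}\leq\frac\Delta{4k}<1 .
\end{equation}
Let $a(t)=N/(T-t)$, so that $a\geq a_0$ and
\begin{equation}\label{phi}
\phi'=\big(g(\norm X)-a\big)\phi .
\end{equation}
For $t<T$, define $\rho(t)\in(0,\rho_1]$ by $g(\rho(t))=\max(a(t),a_1)$. From
\eqref{hyp}, the monotonicity of $\delta$ and \eqref{gbounds}, we get
\begin{equation}\label{rho}
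\delta(a)\geq\frac D\rho,\qquad
a\leq g(\rho)\leq\frac{\beta k}\rho,\qquad
\frac k\rho\leq\max(a,a_1)\leq2a .
\end{equation}
We estimate $\norm{\phi X/\rho}_2$ from above and from below.

\emph{Upper bound.} Let $\zeta(t)=\max(1-t/h,0)$ and
\[
Z(t)=\zeta(t)(1-t/T)^NS(t)X_0,\qquad Y=\phi X-Z .
\]
Then $Y(0)=0$, and $aY$ and $Y/\rho$ are bounded. By the product rule and
\eqref{phi}, $Y$ is a weak solution of $\dot Y+AY=f-aY$, where
\[
f(t)=\phi(t)d(t)-\zeta'(t)(1-t/T)^NS(t)X_0,\qquad
\norm f_2\leq\bar d\norm\phi_2+\frac{M_h\norm{X_0}}{\sqrt h}.
\]
Lemma~\ref{lem:carleman}, together with \eqref{rho} and \eqref{Nlarge}, gives
$(D-\Delta/4)\norm{Y/\rho}_2\leq\norm f_2$. The function $Z$ is supported in
$[0,h]$, and $h\leq T/N\leq T/2$. On that interval $a\leq2a_0$, hence
$k/\rho\leq2a_0\leq2/h$. Thus
$k\norm{Z/\rho}_2\leq2M_h\norm{X_0}/\sqrt h$. Since $D\leq k$, we conclude that
\begin{equation}\label{upper}
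\Big(D-\frac\Delta4\Big)\norm{\phi X/\rho}_2
\leq\bar d\norm\phi_2+\frac{3M_h\norm{X_0}}{\sqrt h}.
\end{equation}

\emph{Lower bound.} Let $m(t)=1/\nu(\rho(t))>0$. Apply \eqref{tangent} with
$r=\norm{X(t)}$, and use $a\leq g(\rho)$ and \eqref{phi}. This gives
\begin{equation}\label{pointwise}
\frac{\phi^2\norm X^2}{\rho^2}
\geq\phi^2-2m\big(g(\norm X)-a\big)\phi^2=\phi^2-m\,(\phi^2)' .
\end{equation}
The function $m$ is continuous, and it is constant while $a\leq a_1$. When
$a>a_1$, differentiating $g(\rho)=a$ gives $\rho'=-\rho a^2/(N\nu(\rho))$. By
\eqref{gbounds},
\[
|m'|=\frac{\rho^2|\nu'(\rho)|\,(\rho g(\rho))^2}{N\,(\rho\nu(\rho))^3}
\leq\frac{\alpha\beta^2}{\kappa^3N}=\theta .
\]
So $m$ is Lipschitz on $[0,T)$. Integrate \eqref{pointwise} by parts, using
$\phi(0)=1$ and $\phi(T)=0$:
\begin{equation}\label{lower}
\norm{\phi X/\rho}_2^2\geq\norm\phi_2^2+m(0)+\int_0^Tm'\phi^2\,dt
\geq(1-\theta)\norm\phi_2^2 .
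\end{equation}

\emph{Conclusion.} By \eqref{Nlarge},
$(D-\Delta/4)\sqrt{1-\theta}\geq D-\Delta/4-k\theta\geq\bar d+\Delta/2$. Hence
\eqref{upper} and \eqref{lower} give \eqref{key1}. Since $G\geq0$, we have
$\norm\phi_2^2\geq T/(2N+1)\geq1/(3a_0)$, and \eqref{key2} follows from
$6\sqrt3<11$.
\end{proof}

\subsection{Proofs of the theorems}

We start with the local result, since it provides well-posedness for the other
two.

\begin{proof}[Proof of Main Theorem~\ref{main:local}]
The second item follows from \eqref{limits} and Lemma~\ref{lem:rot}. For the
first, fix $D$ with $\bar d<D<k/K_\infty$, and let $\Delta=D-\bar d$.

\emph{Small solutions vanish.} Choose $\bar a\geq1$ such that
$\delta(a)\geq Da/k$ for $a\geq\bar a$. If $k_2>0$, require also that
$\bar a\geq g(r_*/2)$. For $a_0\geq\bar a$, let $\rho_1\leq r_*/2$ solve
$g(\rho_1)=a_0$. Then $\kappa\geq1/2$, and \eqref{hyp} holds because
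$\rho g(\rho)\geq k$. Thus Proposition~\ref{key} applies with
$N=8\alpha(24\beta k/\Delta)^2$, which does not depend on $a_0$. Put
\[
C_1=\frac{11MN}\Delta,\qquad
\varepsilon_0=\min\Big(\frac\Delta{11M\bar a},\frac1{C_1}\Big).
\]
If $0<\norm{X_0}\leq\varepsilon_0$, take $h=1/a_0=11M\norm{X_0}/\Delta$. Then
$a_0\geq\bar a$, $h\leq1$, and \eqref{key2} is false. Consequently,
\begin{equation}\label{small}
\text{every solution with $\norm{X_0}\leq\varepsilon_0$ has a zero in
$[0,C_1\norm{X_0}]$.}
\end{equation}

\emph{No solution leaves the origin.} Otherwise there would be $t_1<t_2$ with
$X(t_1)=0$ and $X\neq0$ on $(t_1,t_2]$. Apply \eqref{small} from an initial
time $t>t_1$ close to $t_1$. It gives a zero of $X$ in
$[t,t+C_1\norm{X(t)}]\subset(t_1,t_2]$, a contradiction.

\emph{Existence and uniqueness.} Let $X_0\neq0$. The map
$x\mapsto g(\norm x)x$ is locally Lipschitz on $\HH\setminus\{0\}$. The
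contraction principle therefore gives a unique nonvanishing solution on a
maximal interval $[0,T_0)$. Suppose that $T_0<\infty$. By \eqref{apriori}, $X$
is bounded on $[0,T_0)$, and so is $d-g(\norm X)X$. Duhamel's formula then
shows that $X$ has a limit at $T_0$, which is zero by maximality. Extend $X$ by
zero, with $\xi=d/k$ after $T_0$. This is allowed because $\bar d<k$. The same
choice of $\xi$ handles $X_0=0$. Any other solution coincides with this one up
to $T_0$, and also afterwards by the previous step.

For $\norm{X_0}\leq\varepsilon_0$ we have $T_0\leq C_1\norm{X_0}\leq1$, and
\eqref{apriori} gives $\norm{X(t)}\leq M(1+C_1\bar d)\norm{X_0}$.

\emph{Strong solutions.} Let $X_0\in\Dom(A)$ and $d\in W^{1,1}_{\rm loc}$.
Theorem~\ref{thm:classical} applies to \eqref{gauge} on compact subintervals of
$[0,T_0)$. So $X$ is of class $C^1$ there, with values in $\Dom(A)$. Write
$AX=d-e^{-G}\frac d{dt}(e^GX)$ and use $\int_0^tG'e^G\leq e^{G(t)}$. The
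formula of Theorem~\ref{thm:classical} gives
\[
\norm{AX(t)}\leq\bar d
+M_t\Big(\norm{AX_0}+2\bar d+\int_0^t\norm{d'(s)}\,ds\Big),\qquad t<T_0 .
\]
Hence $\dot X=d-AX-g(\norm X)X$ is bounded on bounded subsets of $[0,T_0)$.
Since $X$ is continuous and vanishes after $T_0$, it is a strong solution.
\end{proof}

\begin{proof}[Proof of Main Theorem~\ref{main:kreiss}]
The second item follows from \eqref{limits} and Lemma~\ref{lem:rot}. Let
$\bar d<k/K$. Since $K_\infty\leq K$, the problem is well-posed by Main
Theorem~\ref{main:local}. The exponent $\alpha$ plays no role, and we set
$\alpha=2$. With $D=k/K$, assumption \eqref{hyp} holds for every $a_0>0$, with
$\rho_1=k/a_0$ and $\kappa=1$. We take $N=2(48k/\Delta)^2$.

For $X_0\neq0$, put $y=11M\norm{X_0}/\Delta$ and choose
\[
\frac1{a_0}=\max(y,y^2),\qquad h=\min\Big(1,\frac1{a_0}\Big).
\]
Then $\sqrt{h/a_0}=y$ and $M_h\leq M$, so \eqref{key2} is false. Therefore
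$T_0\leq N\max(y,y^2)$, which proves \eqref{quad}. If $M_\infty<\infty$, the
choice $h=1/a_0=11M_\infty\norm{X_0}/\Delta$ gives in the same way
$T_0\leq11NM_\infty\norm{X_0}/\Delta$.
\end{proof}

\begin{proof}[Proof of Main Theorem~\ref{main:fixed}]
The second item is Lemma~\ref{lem:rot}. Let $\bar d<d_*$. By \eqref{limits},
$d_*\leq k/K_\infty$. Well-posedness and stability thus follow from Main
Theorem~\ref{main:local}.

\emph{Every solution meets a fixed ball by time $1$.} Set
\[
R=2M\max\Big(\bar d,\ \big((\alpha-1)k_2\big)^{-1/(\alpha-1)}\Big),
\]
and suppose that $\norm X>R$ on $[0,1]$. Then \eqref{apriori} with $t=1$ gives
$e^{G(s)-G(1)}\norm{X(s)}\geq R/(2M)$ for $s\in[0,1]$. Since
$G'\geq k_2\norm X^{\alpha-1}$,
\[
\frac d{ds}\,e^{(\alpha-1)(G(s)-G(1))}
\geq(\alpha-1)k_2\Big(\frac R{2M}\Big)^{\alpha-1}\geq1,\qquad s\in[0,1].
\]
This is impossible for a function with values in $(0,1]$. After a time shift
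of at most $1$, we may therefore assume that $\norm{X_0}\leq R$.

\emph{The settling time is bounded on that ball.} Fix $D\in(\bar d,d_*)$, and
let $a_*=g(r_*)=\min g$. We have $r_*\delta(a_*)\geq d_*>D$. By continuity,
there are $\rho_1<r_*$ and $a_0<a_*$ such that $\rho_1\delta(a_0)\geq D$ and
$a_0\geq g(\rho_1)/2$. The second condition in \eqref{hyp} holds by the
definition of $d_*$. Let $h=\min(1,1/a_0)$, and choose $N\geq N_0$ so large
that
\begin{equation}\label{Nfinal}
N\Big(\frac1{a_0}-\frac1{a_*}\Big)>\frac{36M^2R^2}{\Delta^2h}.
\end{equation}
Suppose that $X$ does not vanish on $[0,T]$, where $T=N/a_0$. For
$t\leq N(1/a_0-1/a_*)$ we have $a(t)\leq a_*\leq g(\norm{X(t)})$, so
$\phi(t)\geq1$ by \eqref{phi}. Hence $\norm\phi_2^2\geq N(1/a_0-1/a_*)$, and
\eqref{Nfinal} contradicts \eqref{key1}. The theorem holds with
$T_{\max}=1+N/a_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
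Since $\delta$ is nondecreasing, so is $d_*$ as a function of $k_2$. Exchanging
the infima over $k_2$ and $r$, and using the continuity of $\delta$, we see
that the limit as $k_2\to0$ is $\inf_rr\,\delta(k/r)=k/K$. Next, $rg(r)\geq k$
and $g\geq a_*$, so \eqref{limits} gives
\[
k\inf_{a\geq a_*}\frac{\delta(a)}a\leq d_*\leq\frac k{K_\infty}.
\]
As $k_2\to\infty$, we have $a_*=\beta k/r_*\to\infty$, which yields the second
limit. The last assertion follows from Property~\ref{prop:delta}(c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:partial}]
Apply $B$ to Duhamel's formula and use $BS(t)=BS(t)B$. If $X$ solves
\eqref{sysB} with selection $\xi$, then $x=BX$ solves \eqref{sys} in
$\mathcal R(B)$, with operator $A_B$, disturbance $Bd$ and the same $\xi$.
Conversely, given such a pair $(x,\xi)$ with $x(0)=BX_0$, Duhamel's formula
defines a solution $X$ of \eqref{sysB} with $BX=x$. By Theorem~\ref{thm:ball},
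$x$ determines $\xi$ almost everywhere, and hence determines $X$. It remains to
apply Main Theorem~\ref{main:fixed} to $A_B$.
\end{proof}

\section{Examples}\label{sec:ex}

Both plants below satisfy \eqref{real}, so the statements hold for real as well
as complex states.

\subsection{Heat equations with cross-diffusion}

Let $c>1$ and $\HH=L^2(0,1)^2$. Consider the plant
\begin{equation}\label{cross}
v_t=v_{xx}+2c\,w_{xx},\qquad w_t=w_{xx},
\end{equation}
with Dirichlet boundary conditions. Let $\varphi_n(x)=\sqrt2\sin(n\pi x)$ and
$\lambda_n=n^2\pi^2$. On the $n$-th mode, $A$ acts as $\lambda_nL$, where
\[
L=\begin{bmatrix}1&2c\\0&1\end{bmatrix},\qquad
e^{-\tau L}=e^{-\tau}\begin{bmatrix}1&-2c\tau\\0&1\end{bmatrix}.
\]
The semigroup is thus exponentially stable. Nevertheless, the rule $k>\bar d$
fails for every $k_2$, even near the origin.

\begin{theorem}\label{thm:cross}
Let $\mu=2c/(1+c^2)<1$. For the plant \eqref{cross}, $K=K_\infty=1/\mu$, so the
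margins in Main Theorems~\ref{main:fixed}--\ref{main:local} all equal $\mu k$.
Moreover, if $\mu k<\bar d\leq k$, there is an admissible $d$ for which
\eqref{sys} has two distinct strong solutions with $X_0=0$.
\end{theorem}

\begin{proof}
The smallest singular value of $z+\lambda L$ is
$\sqrt{|z+\lambda|^2+c^2\lambda^2}-c\lambda$. Hence, for $a>0$,
\[
\delta(a)=\ell(a)=a\inf_nF(\lambda_n/a),\qquad
F(\sigma)=\sqrt{(1+\sigma)^2+c^2\sigma^2}-c\sigma .
\]
With $\sigma_0=(c^2-1)/(c^2+1)>0$, one has the identity
\[
(1+\sigma)^2+c^2\sigma^2-(\mu+c\sigma)^2=(\sigma-\sigma_0)^2 .
\]
So $F\geq\mu$ on $[0,\infty)$ and $F(\sigma_0)=\mu$. Thus
$\delta(a)\geq\mu a$, with equality at the points
$a=\lambda_n/\sigma_0\to\infty$. This gives $K=K_\infty=1/\mu$, and $d_*=\mu k$
by Corollary~\ref{cor}.

Now fix $D\in(\mu k,\bar d)$ and a unit vector $p\in\R^2$ with
$|(I+\sigma_0L)p|=\mu$. Choose a real $\chi\in C_c^1((0,\infty))$ with
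$\chi(\sigma_0)\neq0$, supported where $k|(I+\sigma L)p|\leq D$. For small
$r>0$, set
\[
\Psi(r)=\sum_n\chi(\lambda_nr/k)\,\varphi_n,\qquad
\psi(r)=\frac{\Psi(r)}{\norm{\Psi(r)}},\qquad y(r)=r\,\psi(r)\,p .
\]
Given a compact interval of positive length in $(0,\infty)$, the number of $n$
for which it contains $\lambda_nr/k$ is of exact order $r^{-1/2}$. Therefore
$\norm{\Psi(r)}^2\geq c_1r^{-1/2}$ and $\norm{r\Psi'(r)}^2\leq c_2r^{-1/2}$,
with $c_1,c_2>0$. It follows that
$\norm{y'(r)}\leq1+\norm{r\Psi'(r)}/\norm{\Psi(r)}\leq C$. Moreover,
$\norm{y(r)}=r$, and by orthogonality
\[
\Big\Vert Ay(r)+\frac kr\,y(r)\Big\Vert^2
=\sum_n|\scal{\psi(r)}{\varphi_n}|^2\,k^2
\Big|\Big(I+\frac{\lambda_nr}kL\Big)p\Big|^2\leq D^2 .
\]
Let $X(0)=0$ and $X(t)=y(\varepsilon\min(t,1))$ for $t>0$, and define
$d=\dot X+AX+g(\norm X)X$. Then
$\norm d\leq C\varepsilon+D+k_2\varepsilon^\alpha\leq\bar d$ for small
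$\varepsilon>0$. By Theorem~\ref{thm:ball}, $X$ is a solution of \eqref{sys},
and it is strong and nonzero. Since $\bar d\leq k$, the zero function is a
solution for the same $d$.
\end{proof}

Each modal truncation of \eqref{cross} is a matrix, so its local margin is $k$.
The local margin of the truncations therefore does not converge to that of the
partial differential equation.

\subsection{Transport equation with slow amplification}

Let $0<\gamma<1/2$ and $\HH=L^2(1,\infty)$. Consider the plant
\begin{equation}\label{transport}
u_t+u_x=\frac\gamma x\,u,\quad x>1,\qquad u(t,1)=0 .
\end{equation}
Here $Au=u'-\gamma u/x$ on $H_0^1(1,\infty)$. The function $S(t)u$ equals
$(x/(x-t))^\gamma u(x-t)$ for $x>1+t$ and vanishes elsewhere. In particular
$\norm{S(t)}=(1+t)^\gamma$, so no equivalent norm makes the semigroup
contractive.

\begin{theorem}\label{thm:transport}
For the plant \eqref{transport} and $k_2=0$, the margin of Main
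Theorem~\ref{main:kreiss} is
\[
\frac kK=k\,\frac{\sqrt{1-2\gamma}}{1-\gamma}.
\]
If $d=0$ and $X_0$ is supported in $[1,2]$, then
$T_0\geq c_\gamma(\norm{X_0}/k)^{1/(1-\gamma)}$ with $c_\gamma>0$. Hence no
exponent smaller than $2$ makes \eqref{quad} valid for all plants with
$K<\infty$.
\end{theorem}

\begin{proof}
The operator $z+A$ is invertible for $\re z>0$. Multiplication by
$e^{i\omega x}$ is unitary and conjugates $A$ to $A+i\omega$, so
$\ell(z)=\ell(\re z)$. For a real $V\in W^{1,\infty}$ and $u\in H^1_0$,
integration by parts gives
$\norm{u'+Vu}^2=\norm{u'}^2+\int(V^2-V')|u|^2$. Apply this to $V=a-\gamma/x$
and to $V=b-(1-\gamma)/x$, where $a>0$ and $b=a\gamma/(1-\gamma)$. The terms in
$1/x$ and $1/x^2$ agree, and so
\[
\norm{(a+A)u}^2
=\Big\Vert u'+\Big(b-\frac{1-\gamma}x\Big)u\Big\Vert^2
+\frac{1-2\gamma}{(1-\gamma)^2}\,a^2\norm u^2 .
\]
This shows that $K\leq(1-\gamma)/\sqrt{1-2\gamma}$. For
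$u=(x^{1-\gamma}-x^\gamma)e^{-bx}$, the first term on the right equals
$(1-2\gamma)^2\norm{x^{\gamma-1}e^{-bx}}^2\leq1$, whereas $a^2\norm u^2$ is of
order $a^{2\gamma-1}\to\infty$ as $a\to0$. The bound on $K$ is thus an
equality.

If $d=0$ and $X_0\neq0$, then $X(t)=e^{-G(t)}S(t)X_0$ on $[0,T_0)$ by
\eqref{gauge}, and $\frac d{dt}e^{-G}=-k/\norm{S(t)X_0}$. Since
$S(T_0)X_0\neq0$, the factor $e^{-G}$ tends to zero at $T_0$. For $X_0$
supported in $[1,2]$ we have $\norm{S(t)X_0}\geq(t/2)^\gamma\norm{X_0}$. Hence
\[
1=k\int_0^{T_0}\frac{dt}{\norm{S(t)X_0}}
\leq\frac{2^\gamma k\,T_0^{1-\gamma}}{(1-\gamma)\norm{X_0}} .
\]
This is the lower bound on $T_0$, and $1/(1-\gamma)\to2$ as $\gamma\to1/2$.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

For linear plants in a complex Hilbert space, harmonic disturbances determine
the margin of the feedback in \eqref{sys}. The sign term alone has margin
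$k/K$. The superlinear term makes the settling time uniform and moves the
margin towards $k/K_\infty$, but never beyond it. The rule $k>\bar d$
corresponds to the case $K=1$.

Three questions are left open. The first is the behavior when $\bar d$ equals
the margin. The second is the exact margin of real plants that do not satisfy
\eqref{real}, for which we only obtain a lower bound. The third is the margin
of \eqref{sysB} without the invariance assumption \eqref{inv}. In that case
$BX$ no longer solves a closed equation, and the reduction \eqref{gauge} is not
available.

\begin{thebibliography}{99}

\bibitem{AgN} S.~Agmon and L.~Nirenberg. Properties of solutions of ordinary
differential equations in Banach space. \emph{Comm. Pure Appl. Math.},
16:121--239, 1963.

\bibitem{AN} P.~Apkarian and D.~Noll. Optimizing the Kreiss constant.
\emph{SIAM J. Control Optim.}, 58, 2020. arXiv:1910.12572.

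\bibitem{Ball} J.~M. Ball. Strongly continuous semigroups, weak solutions, and
the variation of constants formula. \emph{Proc. Amer. Math. Soc.},
63:370--373, 1977.

\bibitem{Barbu} V.~Barbu. \emph{Analysis and Control of Nonlinear Infinite
Dimensional Systems}. Academic Press, 1993.

\bibitem{Brezis} H.~Brezis. Monotone operators, nonlinear semigroups and
applications. In \emph{Proc. International Congress of Mathematicians
(Vancouver, 1974)}, vol.~2, pages 249--255.

\bibitem{EZ} T.~Eisner and H.~Zwart. Continuous-time Kreiss resolvent condition
on infinite-dimensional spaces. \emph{Math. Comp.}, 75:1971--1985, 2006.

\bibitem{EN} K.-J. Engel and R.~Nagel. \emph{One-Parameter Semigroups for
Linear Evolution Equations}. Springer, 2000.

\bibitem{FLO} K.~Fenza, M.~Labbadi, and M.~Ouzahra. A decomposition method for
finite-time stabilization of bilinear systems with applications to parabolic
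and hyperbolic equations. arXiv:2506.20492, 2025.

\bibitem{Gutman} S.~Gutman. Uncertain dynamical systems: a Lyapunov min-max
approach. \emph{IEEE Trans. Automat. Control}, 24:437--443, 1979.

\bibitem{HS} B.~Helffer and J.~Sj\"ostrand. From resolvent bounds to semigroup
bounds. arXiv:1001.4171, 2010.

\bibitem{HP} D.~Hinrichsen and A.~J. Pritchard. \emph{Mathematical Systems
Theory I}. Springer, 2005.

\bibitem{Kreiss} H.-O. Kreiss. \"Uber die Stabilit\"atsdefinition f\"ur
Differenzengleichungen die partielle Differentialgleichungen approximieren.
\emph{BIT}, 2:153--181, 1962.

\bibitem{LRC} M.~Labbadi, C.~Roman, and Y.~Chitour. On robust fixed-time
stabilization of the Cauchy problem in Hilbert spaces. arXiv:2601.08335, 2026.

\bibitem{Orlov} Y.~Orlov. Discontinuous unit feedback control of uncertain
infinite-dimensional systems. \emph{IEEE Trans. Automat. Control},
45:834--843, 2000.

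\bibitem{Ouzahra} M.~Ouzahra. On asymptotic and finite-time stabilization of
bilinear systems. arXiv:2604.12065, 2026.

\bibitem{Polyakov} A.~Polyakov. Nonlinear feedback design for fixed-time
stabilization of linear control systems. \emph{IEEE Trans. Automat. Control},
57:2106--2110, 2012.

\bibitem{PO} A.~Polyakov and Y.~Orlov. Finite/fixed-time homogeneous
stabilization of infinite dimensional systems. \emph{IEEE Trans. Automat.
Control}, 70:2560--2567, 2025.

\bibitem{Pruss} J.~Pr\"uss. On the spectrum of $C_0$-semigroups. \emph{Trans.
Amer. Math. Soc.}, 284:847--857, 1984.

\bibitem{TE} L.~N. Trefethen and M.~Embree. \emph{Spectra and Pseudospectra}.
Princeton University Press, 2005.

\end{thebibliography}

\end{document}
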